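# Polynomial-Time List Recovery of Visible Max-Pooling Boundaries from Distant Supervision with Private Gaussian Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In distantly supervised multitask learning, several linear scores are pooled by a maximum and only a downstream label is observed. We give a polynomial-time algorithm that, from random examples, returns a polynomial-size list containing the hyperplane on which two pooled scores tie, to any desired accuracy. The conditional mean of the label may be any bounded function of the pooled value and the remaining $d-2$ coordinates that is Lipschitz in the former. Those coordinates may have any distribution with bounded moments. Two conditions are needed. The input must be Gaussian along two unknown, well-conditioned directions that are private to the two scores, and the kink at the tie must have nondegenerate second moments. The algorithm uses only moments of degree at most 20. As consequences, we list the influential first-layer boundaries of monotone max-pooling networks of any depth with Gaussian inputs and a well-conditioned first layer. We also learn the multilingual forecasting model of Zhao, Wang, and Guo with an unknown common monotone link, under private-direction, smoothing and tie-mass conditions.

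## Introduction

Zhao, Wang, and Guo (2018) forecast social events from messages in several languages. Their model, DHML, gives each language its own linear score and predicts from the largest one. Nobody records which language signalled an event, so only the final outcome supervises training. They fit the model by a nonconvex ADMM and bound the generalization error of a global empirical minimizer. This leaves open whether an efficient procedure can find the language-wise models at all. The same question arises for every network that contains max pooling.

Much is known about neighboring problems. Multiple-instance learning is tractable for independent instances (Blum and Kalai 1998), and for dependent instances under margin or norm restrictions (Goel and Klivans 2019). With Gaussian covariates, a noisy real-valued maximum can be regressed in polynomial time (Zhou 2026). Goel and Panigrahy (2019) recover the lowest layer of a deep network when its thresholds are high and the upper layers form a suitable polynomial. A learner that chooses its inputs can locate kinks by probing (Carlini, Jagielski, and Mironov 2020). For random examples, three obstacles remain. 1) **Many scores.** General methods recover the relevant subspace and then search it, at a cost exponential in the number of scores (Vempala 2010; Chen, Klivans, and Meka 2021). 2) **An unknown label mechanism.** Tensor methods (Janzamin, Sedghi, and Anandkumar 2015) need the label to be additive in the hidden units. 3) **An unknown input law.** Average-derivative methods (Härdle and Stoker 1989) need the score function of the whole input. They give the DHML directions for Gaussian features, but the content shared by several languages need not be Gaussian.

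We address all three through one identity. If $f$ depends on $z_1,z_2$ only through their maximum, then $(z_1-z_2)\,\partial_1\partial_2f=0$, whatever happens after the pooling. We compute all low-degree differential equations that the empirical moments nearly satisfy. Many of them may be spurious. We prove that every one of them degenerates on the hyperplane $z_1=z_2$, and we decode the hyperplane from this common degeneracy.

Recovering boundaries from differential relations among moments is an established idea (Batenkov 2009; Lasserre and Putinar 2015; Bréhard, Joldes, and Lasserre 2019). Low-degree moments were also used recently for truncated Gaussians (arXiv:2612.08812). In these works the density has a finite description, and the moment degree grows with the degree of the whole boundary. Here the model is nonparametric and the moment degree is fixed. Our key lemma is a finite-moment form of the classical principle that solutions of a linear equation are singular only across characteristic surfaces (Hörmander 1983). The contributions are as follows:

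- **List recovery under an unknown head.** Every visible boundary between two scores with private Gaussian directions is listed in polynomial time, with sample size proportional to $\epsilon^{-2}$ (Theorem 1).
- **First-layer boundaries at any depth.** This covers all influential pooling boundaries of a network with Gaussian inputs, a well-conditioned first layer, disjoint pools and a monotone Lipschitz head (Corollary 1).
- **Efficient learning of DHML.** Assume an unknown common monotone Lipschitz link, smoothed inputs, one Gaussian direction per language, and one non-negligible tie per language. We then recover every language's weights up to scale and learn the forecaster (Theorem 2).
- **Learning without vocabularies.** For Gaussian inputs and well-conditioned scores that all tie non-negligibly, the forecaster is learnable with no block structure (Theorem 3).

## Problem Formulation

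We observe independent copies of $(X,Y)\in\mathbb R^d\times[-1,1]$ and write $f(x)=\mathbb E[Y\mid X=x]$. In DHML with a common link, $Y\in\{0,1\}$ and

$$f(x)=F\big(\max_{l\le L}z_l(x)\big),\qquad z_l(x)=w_l'x+b_l. \tag{1}$$

The coordinates are partitioned into vocabularies, and $w_l$ is supported on the $l$th one. The apostrophe denotes transposition.

An affine function is identified with its coefficient vector in $\mathbb R^{d+1}$. It therefore extends to a linear function on $\mathbb R^{d+1}$, with $x$ corresponding to $(1,x)$. Norms of polynomials and differential operators are Euclidean norms of their coefficients.

One known parameter $B\ge2$ bounds all condition numbers. The letter $K$ denotes a sufficiently large fixed polynomial in $d$ and $B$, which may change between occurrences. Running times count real arithmetic operations and random draws, and $\epsilon,\delta\in(0,1/2)$.

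## Models

### Private pairs

**Definition 1.** Affine scores $z_1,z_2$ form a *$B$-private pair* if there are vectors $u_1,u_2$ with $w_i'u_j=\mathbf 1\{i=j\}$ such that the following hold for $r(x)=x-z_1(x)u_1-z_2(x)u_2$.

(a) $f=G(\max(z_1,z_2),r)$ for a measurable *head* $G(s,r)$ that is bounded by 1 and Lipschitz in $s$, uniformly in $r$.

(b) Given $r$, the pair $(z_1,z_2)$ has a Gaussian density $p(z_1,z_2\mid r)$ with fixed covariance and mean affine in $r$. Thus $\lambda_j=-\partial\log p/\partial z_j$ is affine in $x$.

(c) The norms of $z_j,u_j,\lambda_j$ are at most $B$, and $\mathbb E\|X\|^{40}\le B^{40}$.

None of these objects is known to the learner. Moving along $u_j$ changes $z_j$ and fixes the other score and $r$. Condition (b) holds whenever $X$ has a positive smooth density whose logarithm has affine derivatives along $u_1$ and $u_2$.

### Visible boundaries

Put $t=z_1-z_2$ and $n=w_1-w_2$. We call $\{t=0\}$ the *wall*. Since $n'u_1=1$, we have $1/B\le\|n\|\le\|t\|\le2B$. In the coordinates $(z_1,z_2,r)$, define two measures on the wall:

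$$\nu(\phi)=\mathbb E_r\!\int(p\phi)(s,s,r)\,ds,\qquad \kappa(\phi)=\mathbb E_r\!\int\partial_sG(s,r)\,(p\phi)(s,s,r)\,ds.$$

Thus $\nu$ is the law of $X$ given $t=0$, multiplied by the density of $t$ at zero. The signed measure $\kappa$ weights it by the size of the kink. We call $\kappa(1)$ the *tie mass*.

**Definition 2.** The pair is *$B$-visible* if, for every unit-norm affine function $a$ orthogonal to $t$, some unit-norm affine function $\psi$ has $\kappa(a\psi)\ge1/B$.

Some such condition is necessary, since the head could ignore the pooled value. Lemma 5 derives it from the tie mass for monotone heads and smoothed inputs.

### Relation to existing models

1. **DHML.** Take $u_l$ in the $l$th vocabulary with $w_l'u_l=1$. Any two languages then satisfy (a) for a Lipschitz link, because the other scores are functions of $r$.

2. **Max-pooling networks.** Suppose the first-layer weights are linearly independent and the pools are disjoint. Any two units in a pool satisfy (a), with $u_1,u_2$ taken from the dual basis, for any bounded Lipschitz network above them. The individual weights need not be identifiable. If the head uses only the sum of two pools, a linear function can be moved from one pool to the other. This is why our general target is the wall.

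3. **Shared topics.** Let $X=AZ+\xi$, where $Z$ has an arbitrary law and $\xi\sim N(0,I)$ is independent of it. Along any $u$ with $A'u=0$, the log-density has derivative $-u'x$. Hence DHML satisfies (b) if each $w_l$ has a component outside the topic span within its vocabulary.

## Parameter Optimization

### Efficient Algorithm

For an operator $Q=\sum c_{\alpha\beta}x^\alpha\partial^\beta$, the *degree* is the largest $|\alpha|+|\beta|$ that occurs, and the *order* is the largest $|\beta|$. Let $\mathcal Q$ be the space of operators of degree at most 3 and order at most 2. Write the second-order part of $Q\in\mathcal Q$ as $\sum_{ij}A_Q(x)_{ij}\partial_i\partial_j$, with $A_Q$ symmetric and affine in $x$. For $y\in\mathbb R^{d+1}$, let $\mathcal A_y$ be the linear map $Q\mapsto A_Q(y)$. Symmetric matrices carry the Frobenius inner product.

The algorithm uses a tolerance $\tau<1$, a list length $J$, and the radius $\rho=10(d+2)$.

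**1. Estimate the moment map.** Define $T$ on $\mathcal Q$ by

$$(TQ)_\alpha=\mathbb E\big[Y\,(Qx^\alpha)(X)\big],\qquad|\alpha|\le17.$$

Let $\hat T$ be its empirical version from $K/\tau^2$ examples. Only moments of degree at most 20 occur. By (c) and Chebyshev's inequality, with probability at least $0.9$,

$$\|\hat T-T\|\le\tau. \tag{2}$$

**2. Summarize the approximate equations.** Set

$$\Gamma(y)=\mathcal A_y\,(I+\tau^{-2}\hat T'\hat T)^{-1}\mathcal A_y'+\tau^2I.$$

With $\mathcal E=\{Q:\|Q\|^2+\tau^{-2}\|\hat TQ\|^2\le1\}$, every symmetric matrix $S$ satisfies

$$\langle S,\Gamma(y)S\rangle=\max_{Q\in\mathcal E}\langle A_Q(y),S\rangle^2+\tau^2\|S\|^2. \tag{3}$$

**3. Find candidate crossings on a line.** Given $y$ and a coordinate vector $e_k\in\mathbb R^{d+1}$, put $N_s=\Gamma(y+se_k)^{-1}$ for $s\in\tau\mathbb Z$ with $|s|\le\rho^2+1$. Let $N=\sum_sN_s$. The set $\Lambda_k(y)$ consists of the $J$ grid points of largest *leverage* $\operatorname{tr}(N^{-1}N_s)$, with ties broken by a fixed rule.

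**4. Join the lines.** Draw independent $y_0,g_1,\dots,g_{d+1}\sim N(0,I_{d+1})$ and uniform angles $\theta_1,\dots,\theta_{d+1}$. Put

$$y_i=y_0\cos\theta_i+g_i\sin\theta_i,\qquad\bar y_i=-y_0\sin\theta_i+g_i\cos\theta_i.$$

For every $k$ and every $s_0\in\Lambda_k(y_0)$, do the following. For each $i$, choose $(\alpha_i,\beta_i)\in\Lambda_k(y_i)\times\Lambda_k(\bar y_i)$ to minimize $|\alpha_i\cos\theta_i-\beta_i\sin\theta_i-s_0|$. Solve the linear system

$$\hat c'g_i=\alpha_i\sin\theta_i+\beta_i\cos\theta_i,\qquad i\le d+1,$$

and output $\hat c/\|\hat c\|$ if $\hat c\ne0$. Using one guessed value to disambiguate many local lists is an idea from list decoding (Sudan, Trevisan, and Vadhan 2001).

### Theoretical Properties

Fix a $B$-private pair, and define $D_j\phi=u_j'\nabla\phi-\lambda_j\phi$. In the coordinates $(z_1,z_2,r)$ we have $D_j\phi=p^{-1}\partial_{z_j}(p\phi)$, so $D_1$ and $D_2$ commute.

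**Lemma 1.** *Let $\phi$ be smooth, with $\phi$ and its first two derivatives $O((1+\|x\|)^{18})$. Then*

$$\kappa(\phi)=-\mathbb E[Y\,D_1D_2\phi]=\mathbb E[(u_1'\nabla f)\,D_2\phi].$$

Proof: Condition on $r$ and put $H=p\phi$. Split the plane along $z_1=z_2$, and on each side integrate out the smaller variable. This gives

$$\iint G(\max(z_1,z_2),r)\,\partial_{z_1}\partial_{z_2}H=\int G(s,r)\,(\partial_{z_1}H+\partial_{z_2}H)(s,s)\,ds=-\int\partial_sG(s,r)\,H(s,s)\,ds.$$

Averaging over $r$, which (c) permits, proves the first equality. The second is one integration by parts in $z_1$. □

Since $\kappa$ is supported on the wall, the operator $Q_*\phi=D_1D_2(t\phi)$ satisfies $TQ_*=0$. The next lemma constrains every other solution.

**Lemma 2.** *For every $Q\in\mathcal Q$ and every affine $\psi$,*

$$\mathbb E\big[Y\,QD_1^4D_2^4(t^8\psi)\big]=8!\;\kappa\big((n'A_Qn)\,\psi\big).$$

Proof: Let $C_j(Q)=QD_j-D_jQ$. Because $D_j$ has degree one, $C_j$ lowers the degree by at least one and does not raise the order. Right multiplication by $D_j$ equals left multiplication plus $C_j$. All of these maps commute, because $D_1D_2=D_2D_1$. Any four applications of $C_1,C_2$ annihilate $Q$, so the binomial theorem gives $QD_1^4D_2^4=D_1D_2R$, where

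$$R=\sum_{i+j\le3}\binom4i\binom4jD_1^{3-i}D_2^{3-j}\,C_1^iC_2^j(Q).$$

The operator $R$ has degree at most 9 and order at most 8. Its part of order 8 comes only from $D_1^3D_2^3Q$.

Expand $R(t^8\psi)$ by the Leibniz rule. Every term is divisible by $t$, except those in which eight derivatives fall on $t^8$. Hence, modulo multiples of $t$,

$$R(t^8\psi)\equiv8!\,(u_1'n)^3(u_2'n)^3(n'A_Qn)\,\psi=-8!\,(n'A_Qn)\,\psi.$$

Now apply Lemma 1 to $\phi=R(t^8\psi)$, which has degree at most 18. □

**Lemma 3.** *Suppose the pair is $B$-visible and (2) holds. Let $U=(u_1u_2'+u_2u_1')/2$. For $\|y\|\le3\rho^2$,*

$$\frac1{K(t(y)^2+\tau^2)}\le\langle U,\Gamma(y)^{-1}U\rangle\le\frac K{t(y)^2+\tau^2}.$$

Proof: We use $\langle U,\Gamma^{-1}U\rangle=\max_{S\ne0}\langle U,S\rangle^2/\langle S,\Gamma S\rangle$.

For the upper bound, note that $Q_*\in\mathcal Q$, $\|Q_*\|\le K$ and $A_{Q_*}(y)=t(y)U$. By (2) and $TQ_*=0$, the operator $Q_*/(\sqrt2\|Q_*\|)$ lies in $\mathcal E$. Since $\|U\|\le K$, Equation (3) gives $\langle S,\Gamma(y)S\rangle\ge(t(y)^2+\tau^2)\langle U,S\rangle^2/K$ for all $S$.

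For the lower bound, take $S=nn'$, so that $\langle U,S\rangle=-1$. Let $Q\in\mathcal E$. Then $\|Q\|\le1$ and $\|TQ\|\le2\tau$. Decompose the affine function $n'A_Qn$ as $\gamma t+a$ with $a$ orthogonal to $t$. Here $|\gamma|\le K$.

For unit-norm affine $\psi$, the polynomial $D_1^4D_2^4(t^8\psi)$ has degree at most 17 and norm at most $K$. Lemma 2 therefore gives $|\kappa(a\psi)|\le K\tau$, and visibility gives $\|a\|\le K\tau$. Thus $|\langle A_Q(y),S\rangle|\le K(|t(y)|+\tau)$ for every $Q\in\mathcal E$. Substituting in (3) completes the proof. □

Let $t_k$ be a coefficient of $t$ of largest absolute value, and set $c=-t/t_k$. Then $1/K\le|t_k|\le2B$ and $1\le\|c\|\le\sqrt{d+1}$. Moreover $t(y+se_k)=t_k(s-c'y)$, so the line crosses the wall at $s=c'y$.

**Lemma 4.** *There is $J\le K$, independent of $\tau$, with the following property. Under the hypotheses of Lemma 3, $\Lambda_k(y)$ contains a point within $\tau$ of $c'y$ whenever $\|y\|\le\rho$.*

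Proof: Since $|c'y|\le\rho^2$, some grid point $s_*$ lies within $\tau$ of it. By Lemma 3,

$$\langle U,N_{s_*}U\rangle\ge\frac1{K\tau^2},\qquad\langle U,NU\rangle\le\sum_{s\in\tau\mathbb Z}\frac K{(s-c'y)^2+\tau^2}\le\frac K{\tau^2}.$$

Therefore $\operatorname{tr}(N^{-1}N_{s_*})\ge\langle U,N_{s_*}U\rangle/\langle U,NU\rangle\ge1/K$. The leverages are nonnegative and sum to $d(d+1)/2$. So at most $K$ grid points have leverage at least that of $s_*$. □

**Theorem 1.** *There is an algorithm that uses $\mathrm{poly}(d,B)\,\epsilon^{-2}\log(1/\delta)$ examples and operations and outputs $\mathrm{poly}(d,B)\log(1/\delta)$ unit vectors. For each $B$-private, $B$-visible pair, with probability at least $1-\delta$, one output is within $\epsilon$ of $\pm t/\|t\|$.*

Proof: Run Steps 1–4 with $J$ from Lemma 4, and condition on $\hat T$ satisfying (2). By Markov's inequality, all of $y_0,y_i,\bar y_i$ have norm at most $\rho$, except with probability $0.02$. On this event, consider the iteration with the correct $k$ and with $|s_0-c'y_0|\le\tau$.

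We have $y_0=y_i\cos\theta_i-\bar y_i\sin\theta_i$. By Lemma 4, the minimum in Step 4 is at most $3\tau$. Hence the error vector $e=(\alpha_i-c'y_i,\ \beta_i-c'\bar y_i)$ of the chosen pair satisfies

$$|e_1\cos\theta_i-e_2\sin\theta_i|\le4\tau. \tag{4}$$

By rotation invariance, $(y_i,\bar y_i)$ is independent of $\theta_i$. It determines at most $J^2$ possible error vectors, and a fixed vector $e$ satisfies (4) with probability at most $4\tau/\|e\|$. Put $\eta=200(d+1)J^2\tau$. Except with probability $0.02$, no $i$ has a possible error vector longer than $\eta$ that satisfies (4). Since $g_i=y_i\sin\theta_i+\bar y_i\cos\theta_i$, it follows that $|(\hat c-c)'g_i|\le\eta$ for every $i$.

The distance from each $g_i$ to the span of the others is distributed as $|N(0,1)|$. Except with probability $0.02$, all these distances exceed $1/(50(d+1))$. The matrix with rows $g_i'$ then has an inverse of norm at most $K$. Thus $\|\hat c-c\|\le K\tau$ with total probability greater than $1/2$.

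As $\|c\|\ge1$, normalization at most doubles the error. Choose $\tau=\epsilon/K$, and take the union of $\lceil\log_2(1/\delta)\rceil$ independent runs. □

Three features of the theorem matter below. 1) The cost does not depend on the complexity of the head. 2) No spectral gap of $T$ is required. 3) The length of the list does not depend on $\epsilon$.

Call $X$ *$B$-smoothed* if $X=Z+\xi$, where $\xi\sim N(0,B^{-2}I)$ is independent of $Z$.

**Lemma 5.** *Let a $B$-private pair have a head with $0\le\partial_sG\le B$.*

*(i) If $X$ is $B$-smoothed and $\kappa(1)\ge1/B$, the pair is $K$-visible.*

*(ii) If $\chi:\mathbb R^d\to[0,1]$ is smooth, with bounded second derivatives and $\|\nabla\chi\|\le K$, then $\kappa(\chi^2)^2\le K\,\mathbb E[\chi^2\,u_1'\nabla f]$.*

Proof: (i) Conditioning on $Z$ writes $\nu$ as a mixture of Gaussians on the wall. Each has variance $B^{-2}$ in every tangent direction and is centered at the projection of $Z$. Its weight is the conditional density of $t$ at zero, which is at most $B^2$. In particular $\nu(1+\|x\|)\le K$.

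Let $a$ have unit norm and be orthogonal to $t$. Subtract a multiple of $t$ to make its linear part orthogonal to $n$. This preserves its values on the wall and does not decrease its norm. It therefore suffices to bound $\kappa(a^2)$ from below for unit-norm $a=a_0+a_1'x$ with $a_1'n=0$.

Let $\eta\le1/4$. If $\|a_1\|\ge\sqrt\eta$, Gaussian anticoncentration gives $\nu(|a|\le\eta)\le K\sqrt\eta$. Otherwise $|a|\le\eta$ forces $\|x\|\ge1/(2\sqrt\eta)$, and Markov's inequality gives the same bound. Since $0\le\kappa\le B\nu$,

$$\kappa(a^2)\ge\eta^2(1/B-K\sqrt\eta).$$

A suitable inverse-polynomial $\eta$ makes this at least $1/K$.

(ii) By Lemma 1, $\kappa(\chi^2)=\mathbb E[(u_1'\nabla f)\,\chi\,(2u_2'\nabla\chi-\lambda_2\chi)]$. Apply Cauchy–Schwarz and $0\le u_1'\nabla f\le B$. □

**Corollary 1.** *Let $X\sim N(0,I)$. Take affine units of norm at most $B$ whose weight matrix has full row rank and least singular value at least $1/B$, and partition them into pools. Let $f$ be any function of the pool maxima, bounded by 1, that is $B$-Lipschitz and either nondecreasing or nonincreasing in each argument. In time $\mathrm{poly}(d,B,1/\epsilon,\log(1/\delta))$ one can output a list that, with probability at least $1-\delta$, approximates within $\epsilon$ every within-pool wall with $|\kappa(1)|\ge1/B$.*

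Proof: Two units in one pool form a $K$-private pair, with $u_j$ from the dual basis and $\lambda_j=u_j'x$. Lemma 5(i), applied to $Y$ or $-Y$, gives visibility. Apply Theorem 1 with a union bound over at most $d^2$ pairs. □

## Learning the Forecaster

We now return to model (1), with $L\ge2$ and an unknown nondecreasing $B$-Lipschitz link $F:\mathbb R\to[0,1]$. In this section $K$ may also depend polynomially on $\log(1/\delta)$. All expectations are estimated from fresh examples. The variables involved have polynomially bounded variance, so medians of means achieve every accuracy we require in polynomial time.

The first lemma adapts the learning of probabilistic decision lists with decreasing probabilities (Kearns and Schapire 1994). Write $v_l=w_l/\|w_l\|$.

**Lemma 6.** *In model (1), suppose $0<\|w_l\|\le B$ and $\mathbb E\|X\|\le B$. Let $V$ be a list of unit vectors that approximates every $v_l$ within $\eta\le\epsilon^3/(K|V|)$. In time $\mathrm{poly}(d,B,|V|,1/\epsilon,\log(1/\delta))$ one can find $\hat f:\mathbb R^d\to[0,1]$ with $\mathbb E|\hat f-f|\le\epsilon$, with probability at least $1-\delta$.*

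Proof: Write $f=\max_lF_l(v_l'x)$, where each $F_l$ is nondecreasing and $B^2$-Lipschitz. Let $H_1,\dots,H_M$ consist of $\mathbb R^d$ and all halfspaces $\{v'x\ge\theta\}$ with $v\in V$, $\theta\in(\epsilon/B^2)\mathbb Z$ and $|\theta|\le B/\epsilon+1$. Then $M\le K|V|/\epsilon^2$. Put $\mu=\epsilon/M$, so that $B^3\eta\le\mu$.

For the analysis, fix approximants $\hat v_l\in V$. Let $q_j^*$ be the largest $F_l(\theta)$ with $H_j=\{\hat v_l'x\ge\theta\}$, or zero if there is none. Put $g=\max_jq_j^*\mathbf 1_{H_j}$. Everywhere $g\le f+B^2\eta\|x\|$. For $\|x\|\le B/\epsilon$ we also have $g\ge f-B^2\eta\|x\|-\epsilon$. Hence

$$\mathbb E(g-f)_+\le\mu,\qquad\mathbb E|g-f|\le3\epsilon.$$

The algorithm starts with all $q_j=1$ and maintains $\hat f=\max_jq_j\mathbf 1_{H_j}$. Partition space into sets $R_j\subseteq H_j$ according to the first index that attains this maximum among the sets containing $x$. Estimate each $\mathbb E[(q_j-\epsilon-Y)\mathbf 1_{R_j}]$ within $\mu$. If some estimate exceeds $2\mu$, lower that $q_j$ by $\epsilon$ and repeat.

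If $q_j-\epsilon<q_j^*$, the expectation is at most $\mathbb E(g-f)_+\le\mu$, so $q_j$ is not lowered. Thus $q_j\ge q_j^*$ throughout. It follows that $\hat f\ge g$ and that there are at most $M/\epsilon$ updates. At termination, summing over $j$ gives $\mathbb E(\hat f-f)\le\epsilon+3M\mu=4\epsilon$. Therefore

$$\mathbb E|\hat f-f|\le\mathbb E(\hat f-f)+2\,\mathbb E|g-f|\le10\epsilon.$$

Rescale $\epsilon$. □

**Theorem 2.** *Consider model (1) with known disjoint vocabularies, $\|z_l\|\le B$, and an unknown nondecreasing $B$-Lipschitz link. Assume:*

1. *$X$ is $B$-smoothed and $\mathbb E\|X\|^{40}\le B^{40}$.*
2. *Each vocabulary supports an unknown vector $u_l$ with $w_l'u_l=1$, along which the log-density of $X$ has an affine derivative. Both $u_l$ and this derivative have norm at most $B$.*
3. *Each language has tie mass at least $1/B$ with some other language.*

*In time $\mathrm{poly}(d,B,1/\epsilon,\log(1/\delta))$ one can output $\hat f$ and $\hat v_1,\dots,\hat v_L$ such that, with probability at least $1-\delta$,*

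$$\mathbb E|\hat f-f|\le\epsilon\qquad\text{and}\qquad\|\hat v_l-v_l\|\le\epsilon\ \text{ for every }l.$$

Proof: By Lemma 5(i), Theorem 1 lists one wall $t=z_l-z_m$ for each $l$, to any desired accuracy. The restriction of $t/\|t\|$ to the $l$th vocabulary is $w_l/\|t\|$, which has norm at least $1/(2B^2)$. Restrict every output to every vocabulary, normalize the nonzero results, and include both signs. This list approximates all the $v_l$, and its length is bounded independently of the accuracy. Lemma 6 therefore yields $\hat f$ with $\mathbb E|\hat f-f|\le\epsilon_1$, in time polynomial in $1/\epsilon_1$.

We extract the directions from average derivatives of $\hat f$. Let $\Phi(e)=\mathbb Ef(X+e)$. Then

$$\nabla\Phi(0)=\sum_lp_lw_l,\qquad p_l=\mathbb E[u_l'\nabla f].$$

Lemma 5(ii) with $\chi=1$ gives $p_l\ge1/K$.

Gaussian smoothing bounds the second directional derivatives of $\Phi$ by $2B^2$. For $\|e\|\le1/B$, Cauchy–Schwarz against the Gaussian likelihood ratio gives $\mathbb E|\hat f-f|(X+e)\le2\sqrt{\epsilon_1}$. So for $h\le1/B$ and each coordinate vector $e_i$,

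$$\Big|\tfrac1h\,\mathbb E[\hat f(X+he_i)-\hat f(X)]-\partial_i\Phi(0)\Big|\le B^2h+3\sqrt{\epsilon_1}/h.$$

Take $h=\epsilon/K$ and $\epsilon_1=h^4$, and estimate these difference quotients within $h$. The $l$th block of the resulting vector approximates $p_lw_l$, whose norm is at least $1/K$. Normalize it to obtain $\hat v_l$. □

The tie-mass assumption holds in natural cases. Let $F$ be logistic, and let $z_l=\zeta_l+\xi_l$. Suppose the $\xi_l$ are independent centered Gaussians, independent of $\zeta$, with variances between two positive constants. Suppose also that $\max_l|\zeta_l|=O(\sqrt{\log L})$ with probability at least $1/2$. On that event, restrict the integral defining $\kappa(1)$ to a unit interval at height $C\sqrt{\log L}$, for a large constant $C$. There, both conditional densities and the slope of $F$ are $L^{-O(1)}$, and all other scores are lower with probability at least $1/2$. So every pair has tie mass at least $L^{-O(1)}$, however the $\zeta_l$ depend on each other.

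When every pair ties and the input is Gaussian, the vocabularies can be dispensed with.

**Theorem 3.** *Consider model (1) with $X\sim N(0,I)$, $\|z_l\|\le B$, an unknown nondecreasing $B$-Lipschitz link, and no block structure. Suppose the matrix with rows $w_l'$ has full row rank and least singular value at least $1/B$, and every pair has tie mass at least $1/B$. In time $\mathrm{poly}(d,B,1/\epsilon,\log(1/\delta))$ one can output, with probability at least $1-\delta$, a list approximating every $v_l$ within $\epsilon$ and a forecaster with $\mathbb E|\hat f-f|\le\epsilon$.*

Proof: Let $u_1,\dots,u_L$ be the dual basis and $t_{lm}=z_l-z_m$. Corollary 1 gives a list $\mathcal L$ of at most $K$ unit vectors, closed under negation, that approximates every $t_{lm}/\|t_{lm}\|$ within $\eta$. Its length does not depend on $\eta$. We use it to build a cutoff supported where one score wins. Choose $h$ and then $h_1$ as sufficiently small quantities of the form $1/K$, and finally choose $\eta$ smaller still.

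*Measuring a kink.* Fix $t=t_{lm}$ with its measures $\kappa,\nu$, and a smooth bounded function $\phi$. Put $H=p\phi$. The signed measure $\mathbb E[Y\phi;\,t\in d\sigma]$ has density

$$\mathbb E_r\!\int G(s,r)H(s,s-\sigma)\,ds\quad(\sigma\ge0),\qquad\mathbb E_r\!\int G(s,r)H(s+\sigma,s)\,ds\quad(\sigma\le0).$$

This density is continuous. Its derivative jumps by $\kappa(\phi)$ at zero, by the computation in Lemma 1. Elsewhere its second derivative is at most $K\|\phi\|_{C^2}$ in absolute value. Fix an even Lipschitz kernel $\vartheta$, supported on $[-1,1]$, with $\int\vartheta=0$ and $\int_0^1\sigma\vartheta(\sigma)\,d\sigma=1$. If $a\in\mathcal L$ approximates $t/\|t\|$, Taylor expansion gives

$$h_1^{-2}\,\mathbb E[Y\phi\,\vartheta(a/h_1)]=\|t\|^2\kappa(\phi)+O\big(K\|\phi\|_{C^2}(h_1+\eta/h_1^3)\big). \tag{5}$$

*The procedure.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For each $a,b\in\mathcal L$, estimate the left side of (5), with $\phi=1-\omega(b/h)$, within $h$. Keep $b$ for $a$ if the estimate is at most $\sqrt h$. Set

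$$\chi_a=\prod_{b\text{ kept}}\omega(b/h),\qquad\psi_a=\chi_a^2\,\omega(a/h_1).$$

Gaussian integration by parts gives $\mathbb E[Y(X\psi_a-\nabla\psi_a)]=\mathbb E[\psi_a\nabla f]$. Estimate this vector within $\eta$, and output its normalization if it is nonzero.

*Analysis.* Let $a$ approximate $t_{lm}/\|t_{lm}\|$. Our choices make the error term in (5) at most $h$.

Let $b$ approximate $t_{lj}/\|t_{lj}\|$, where $j\ne l,m$. The measure $\kappa\le B\nu$ is supported on $\{t_{lj}\ge0\}$. Given $t=0$, the variable $t_{lj}$ is Gaussian with standard deviation at least $1/B$, because $u_j$ is tangent to the wall. Hence $\kappa(1-\omega(b/h))\le K(h+\eta/h)\le Kh$, and $b$ is kept.

Conversely, every kept $b$ has $\kappa(1-\omega(b/h))\le K\sqrt h$. Thus

$$\kappa(\chi_a^2)\ge1/B-2|\mathcal L|K\sqrt h\ge1/(2B).$$

Lemma 5(ii) gives $\mathbb E[\chi_a^2\,u_l'\nabla f]\ge1/K$, with a bound that does not involve $h_1$. The derivative $u_l'\nabla f$ vanishes where $t<0$, so inserting the factor $\omega(a/h_1)$ loses at most $K(h_1+\eta/h_1)$. Therefore $\mathbb E[\psi_a\,u_l'\nabla f]\ge1/K$.

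Wherever $\psi_a>0$ and $\eta(1+\|x\|)<h_1$, score $l$ is strictly largest. Consequently

$$\mathbb E[\psi_a\nabla f]=\mathbb E[\psi_a\,u_l'\nabla f]\,w_l+O(K\eta).$$

The output for $a$ is thus within $K\eta$ of $v_l$. There are at most $|\mathcal L|$ outputs, so Lemma 6 applies with $\eta=\epsilon^3/K$. □

## Conclusions

A maximum leaves a differential equation in the moments of the data, and no later processing removes it. When the two scores have private Gaussian directions and their kink is visible, this equation determines their boundary up to a short, efficiently computable list. Under the conditions of Theorem 2, distant supervision alone then gives the DHML forecaster and each language's weights up to scale.

The results assume independent examples from a well-specified model. They concern the weights $w_l$ and do not identify their factorization into topics. The polynomial exponents are large, and we report no experiments. Language-specific links and discrete keyword counts remain open.
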